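# Sharp Generalization Bounds for Multi-Task Model and Feature Joint Learning under Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task model and feature joint learning fits $T$ linear tasks with a shared hyperplane and task offsets of small trace norm. Its existing generalization bounds assume independent examples. In this paper each task still receives $m$ examples, but the task and the distribution of every example may depend on all earlier ones, and risk is measured under these conditional distributions. For bounded inputs and bounded Lipschitz losses, we determine the worst-case expected generalization gap over all dimensions, up to a universal constant, for all $m$, $T$ and constraint radii. We also determine it when the normalized pooled second moment of the inputs has operator norm at most $\lambda$, provided that $\lambda T\ge\ln^3(emT)$. For a normalized offset radius $\rho\le\lambda^{-1/2}$, its order as $T\to\infty$ is $\rho\sqrt{\lambda\ln(e+\min\{m,1/\lambda\})/m}$. Thus adaptivity changes the leading term of the bound of Maurer and Pontil, and we identify the exact factor. The main tool is a family of random sketches of the shared features whose size varies with the chaining scale.

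## 1 Introduction

Multi-task learning (MTL) uses the examples of several tasks to estimate what the tasks have in common. Li et al. combined a shared hyperplane with the feature learning method of [Argyriou *et al.*, 2008] and proved a uniform generalization bound for the resulting class [Li *et al.*, 2015; Li *et al.*, 2018]. Let $\rho$ and $\rho_0$ be the normalized radii of the offsets and of the hyperplane. Apart from a confidence term, their bound is
$$\frac{2\rho}{\sqrt m}+\frac{2\rho_0}{\sqrt{mT}}.\tag{1}$$
Two lines of work bear on improving it: bounds that exploit the trace norm, and bounds that dispense with independence.

Work of the first kind includes [Kakade *et al.*, 2012] and [Maurer and Pontil, 2013], the latter being closest to ours. For independent examples and no shared hyperplane, Maurer and Pontil bound the uniform deviation, and hence the excess risk, by a quantity of order
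$$\rho\sqrt{\frac\lambda m}+\rho\sqrt{\frac{\ln(emT)}{mT}},\tag{2}$$
where $\lambda\le1$ is the normalized operator norm of the pooled second moment. In matrix completion, boundedness is known to permit a square-root dependence on the radius [Shamir and Shalev-Shwartz, 2014]. This also holds online [Hazan *et al.*, 2012] and with side information [Ledent *et al.*, 2021], with bounds that depend on the dimensions.

Work of the second kind studies uniform laws of large numbers for martingales [Rakhlin *et al.*, 2015a]. Here the general contraction inequality for Lipschitz losses costs a factor $\ln^{3/2}$ of the sample size [Rakhlin *et al.*, 2015b]. Block et al. removed this factor for classes with fat-shattering exponent below two [Block *et al.*, 2021]. Euclidean balls of unbounded dimension do not meet that condition.

These results leave open how well joint learning generalizes when the data are collected adaptively, for example by active querying or along a trajectory. In this paper we give matching upper and lower bounds. When only the norm of the inputs is bounded, they match for all parameter values, and the first term of (1) improves to $\min\{\rho,\sqrt\rho\}/\sqrt m$ without independence. Under a second moment condition, they match whenever $\lambda T\ge\ln^3(emT)$. They show in particular that (2) fails under adaptive sampling, even as $T\to\infty$.

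## 2 Joint learning under adaptive sampling

### 2.1 The formulation

Following [Li *et al.*, 2015], task $t$ predicts $\langle a_t+a_0,U^\top x\rangle$ at $x\in\mathbb R^d$. The matrix $U$ is orthogonal, $A=[a_1,\dots,a_T]$, and
$$\|A\|_{2,1}^2\le T/\gamma,\qquad\|a_0\|_2^2\le1/\beta,\tag{3}$$
where $\|A\|_{2,1}$ is the sum of the Euclidean norms of the rows. Inputs satisfy $\|x\|\le r$. The loss $l(y,\cdot)$ is $c$-Lipschitz with values in $[0,B]$. Put $N=mT$.

**Definition 1.** *A sampling scheme runs for $N$ rounds. In round $s$ it uses the past and fresh randomness to choose a task $t_s$ and a distribution $\mu_s$, and then draws $z_s=(x_s,y_s)$ from $\mu_s$. Each task is chosen $m$ times. For $0<\lambda\le1$, the scheme is $\lambda$-spread if almost surely*
$$\sum_{s=1}^N\int xx^\top d\mu_s\preceq\lambda Nr^2I.$$
*It is non-adaptive if all $t_s$ and $\mu_s$ are deterministic.*

Every scheme is $1$-spread. The usual model, with $m$ independent examples from a fixed distribution for each task, is non-adaptive.

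### 2.2 Equivalent trace norm constraint

Put $w_0=Ua_0$ and $V=UA=[v_1,\dots,v_T]$. The trace norm satisfies $\|V\|_*\le\|A\|_{2,1}$, with equality when $U$ consists of left singular vectors of $V$ [Argyriou *et al.*, 2008]. Hence (3) describes exactly the class
$$\mathcal W=\{W=(w_0,V):\ \|w_0\|\le\beta^{-1/2},\ \|V\|_*\le\sqrt{T/\gamma}\}.$$
Write $l_s(W,z)=l(y,\langle w_0+v_{t_s},x\rangle)$ for $z=(x,y)$. The generalization gap is
$$\mathcal G=\sup_{W\in\mathcal W}\frac1N\sum_{s=1}^N\Big(\int l_s(W,z)\,d\mu_s(z)-l_s(W,z_s)\Big).$$
In the usual model, this is the quantity bounded in Theorem 2 of [Li *et al.*, 2015].

## 3 Theoretical Analysis

Define
$$\rho=\frac{cr}{B\sqrt\gamma},\qquad\rho_0=\frac{cr}{B\sqrt\beta},\qquad\bar\rho=\rho+\rho_0,\qquad k=\max\{1/\lambda,\rho\},$$
$$J_1=\ln\Big(e+\frac{\min\{k,m\}}{\max\{1,\rho^2/k\}}\Big),\qquad J_0=\ln\Big(e+\frac N{\max\{1/\lambda,\bar\rho^2\}}\Big),$$
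$$\Delta=\rho\sqrt{\frac{J_1}{km}}+\bar\rho\sqrt{\frac{J_0}{mT}}.$$
Both theorems assume that
$$\lambda=1\qquad\text{or}\qquad\ln^3(eN)/T\le\lambda<1.\tag{4}$$
The letter $C$ denotes universal constants. In particular, they do not depend on $d$.

**Theorem 1.** *Assume (4). Every $\lambda$-spread scheme satisfies $\mathbb E\,\mathcal G\le CB\Delta$. Let $\delta\in(0,1)$, with $\delta\ge e^{-\lambda N}$ if $\lambda<1$. Then, with probability at least $1-\delta$,*
$$\mathcal G\le CB\Big(\Delta+\sqrt{\frac{\ln(2/\delta)}{mT}}\Big).$$
*For non-adaptive schemes, $J_0$ may be replaced by $1$.*

**Theorem 2.** *Assume (4) and $d\ge\max\{4N,9k\}$. There are a $c$-Lipschitz loss with values in $[0,B]$ and a $\lambda$-spread scheme such that*
$$\mathbb E\,\mathcal G\ge C^{-1}B\min\{1,\Delta\}.$$
*For this loss and scheme, every empirical risk minimizer under (3) attains the supremum in $\mathcal G$.*

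Since $\mathcal G\le B$, the worst-case expected gap under (4) has order $B\min\{1,\Delta\}$. An upper bound is also available without (4).

**Corollary 1.** *Let $\lambda\in(0,1]$, $\delta\in(0,1)$ and $L_\delta=\ln(eN/\delta)$. Every $\lambda$-spread scheme satisfies, with probability at least $1-\delta$,*
$$\mathcal G\le CB\Big(\rho\sqrt{\frac{\lambda\ln(e+\min\{m,1/\lambda\})}m}+\frac{\rho L_\delta^2+(1+\rho_0)\sqrt{L_\delta}}{\sqrt{mT}}\Big).$$

**Remark 1.** For $\lambda=1$ we have $J_1\le\ln(e+1)$. Every scheme therefore satisfies, with probability at least $1-\delta$,
$$\mathcal G\le CB\Big(\frac{\min\{\rho,\sqrt\rho\}}{\sqrt m}+\bar\rho\sqrt{\frac{J_0}{mT}}+\sqrt{\frac{\ln(2/\delta)}{mT}}\Big).$$
For independent examples $J_0$ disappears, so this is never larger than the bound of [Li *et al.*, 2015], up to a constant. With many tasks and $\rho\ge1$, a gap of $B\epsilon$ needs $O(\rho/\epsilon^2)$ examples per task, adaptive or not. The bound (1) asks for order $\rho^2/\epsilon^2$.

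**Remark 2.** If $\lambda\rho\ge1$, the first term of $\Delta$ is smaller than that of (2) by a factor of order $\sqrt{\lambda\rho}$. If $\lambda\rho<1$, it is larger by $\sqrt{J_1}$, so (2) remains preferable there for independent examples. Theorem 2 shows that this factor is unavoidable under adaptive sampling. For $\rho^2\lambda\le1$ it equals $\sqrt{\ln(e+\min\{m,1/\lambda\})}$, however many tasks there are.

## 4 Proofs

By rescaling, assume $B=c=r=1$. Then $\|w_0\|\le\rho_0$ and $\|V\|_*\le\tau:=\rho\sqrt T$. Put $L=\ln(eN)$ and $\zeta=\rho\sqrt m$. We write $\lesssim$ for inequality up to a universal constant and $\|\cdot\|$ for Euclidean and operator norms.

In Sections 4.1–4.4, $(\varepsilon_s)$ are uniform signs adapted to a filtration $(\mathcal F_s)$, with $\varepsilon_s$ independent of $\mathcal F_{s-1}$. *Predictable* means $\mathcal F_{s-1}$-measurable at time $s$. In these sections $(t_s,x_s)$ is predictable, $\|x_s\|\le1$, and each set $I_t=\{s:t_s=t\}$ has $m$ elements. We write $f^V=(\langle v_{t_s},x_s\rangle)_{s\le N}$.

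### 4.1 Chaining with randomized codes

We use a form of PAC-Bayesian chaining [Audibert and Bousquet, 2007], related to the fractional covers of [Block *et al.*, 2021].

A *code* consists of a fixed prior $P$ on a latent variable $\omega$ and a jointly measurable family of predictable sequences $\hat f(\omega)\in\mathbb R^N$. On each sample path, its cost for $f\in\mathbb R^N$ at level $\alpha>0$ is
$$\operatorname{cost}_\alpha(f)=\inf_Q\Big\{\alpha\,\mathrm{KL}(Q\|P)+\frac1\alpha\mathbb E_{\omega\sim Q}\|\hat f(\omega)-f\|^2\Big\}.$$
The posterior $Q$ may depend on the whole path. We use three immediate facts.

- The zero code costs $\|f\|^2/\alpha$.
- The sum of two independent codes costs, for $f+f'$, at most twice the sum of their costs for $f$ and $f'$.
- Selecting one of several codes, with prior probability $\pi$, adds at most $\alpha\ln(1/\pi)$ to its cost.

Levels are always taken from a deterministic sequence $\alpha_j=2^j\alpha_0$.

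**Lemma 1.** *Let $\phi_s:\mathbb R\to[-1,1]$ be predictable $1$-Lipschitz functions, and fix a code at each of the levels $\alpha_0,\dots,\alpha_n$. There is a random variable $Y\ge0$ with $\mathbb Ee^{Y/(3\alpha_n)}\le2$ such that, for all $f\in\mathbb R^N$ simultaneously,*
$$\sum_s\varepsilon_s\phi_s(f_s)\le3\sum_{j=0}^n\operatorname{cost}_{\alpha_j}(f)+N\alpha_0+\frac1{\alpha_n}\sum_s\phi_s(f_s)^2+Y.$$

*Proof.* Let $(P_j,\hat f^j)$ be the codes. Put $\chi^j_s=\phi_s(\hat f^{j-1}_s)-\phi_s(\hat f^j_s)$ for $1\le j\le n$, and
$$M_j=\mathbb E_{P_{j-1}\otimes P_j}\exp\sum_s\Big(\frac{\varepsilon_s\chi^j_s}{\alpha_j}-\frac{(\chi^j_s)^2}{2\alpha_j^2}\Big).$$
Define $M_{n+1}$ in the same way from $\chi^{n+1}_s=\phi_s(\hat f^n_s)$, the prior $P_n$ and the level $\alpha_n$. Predictability and $\cosh u\le e^{u^2/2}$ give $\mathbb EM_j\le1$.

Fix a path, a vector $f$, and posteriors $Q_j$ with divergences $K_j$ and mean squared errors $D_j$. Put $F_j=\alpha_jK_j+D_j/\alpha_j$. The Donsker–Varadhan inequality gives
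$$\mathbb E_{Q_{j-1}\otimes Q_j}\sum_s\varepsilon_s\chi^j_s\le\alpha_j(K_{j-1}+K_j+\ln M_j)+\frac{D_{j-1}+D_j}{\alpha_j}\le2F_{j-1}+F_j+\alpha_j\ln M_j$$
and
$$\mathbb E_{Q_n}\sum_s\varepsilon_s\chi^{n+1}_s\le F_n+\frac1{\alpha_n}\sum_s\phi_s(f_s)^2+\alpha_n\ln M_{n+1}.$$
Also $\mathbb E_{Q_0}\sum_s|f_s-\hat f^0_s|\le F_0+N\alpha_0$. Add these inequalities and minimize over the posteriors.

Take $Y$ to be the positive part of $\sum_{j=1}^n\alpha_j\ln M_j+\alpha_n\ln M_{n+1}$. The weights sum to at most $3\alpha_n$, so Hölder's inequality gives the moment bound. ∎

### 4.2 Codes for one hyperplane

Let $g(u)=\ln(1+u)-u/(1+u)$. This function is increasing and satisfies $0\le g(u)\le\min\{u^2/2,\sqrt u\}$. Summing two geometric series shows that, for $S\succeq0$ and $\kappa>0$,
$$\sum_j\theta_j\operatorname{tr}g(S/\theta_j)\lesssim\operatorname{tr}S,\qquad\theta_j=\kappa\alpha_j.\tag{5}$$

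Part (a) below refines the log-determinant argument of online ridge regression [Azoury and Warmuth, 2001]. Part (c) is a version of the classical bound for ellipsoids [Talagrand, 2014].

**Lemma 2.** *Let $\xi_s$ be predictable vectors, $S=\sum_s\xi_s\xi_s^\top$ and $f^w=(\langle w,\xi_s\rangle)_s$.*

*(a) For $\alpha,\theta>0$ there is a code, with prior $\mathcal N(0,\alpha^2I/\theta)$, such that for all $w$,*
$$\operatorname{cost}_\alpha(f^w)\le2\theta\|w\|^2/\alpha+3\alpha\operatorname{tr}g(S/\theta).$$

*(b) Let $R,\Xi>0$ and suppose that always $\operatorname{tr}S\le\Xi^2$. Any $n'$ levels admit codes of total cost $\lesssim R\,\Xi\sqrt{n'}$ for all $\|w\|\le R$.*

*(c) If the $\xi_s$ are deterministic, the factor $\sqrt{n'}$ can be omitted in (b).*

*Proof.* (a) Rescale so that $\theta=1$. Let $S_s=\sum_{i\le s}\xi_i\xi_i^\top$, $H_s=(I+S_s)^{-1}$ and $h_s=(I-H_s)\xi_s$. The code outputs $\langle\omega,h_s\rangle$. The posterior $\mathcal N(w,\alpha^2H_N)$ has divergence $\|w\|^2/(2\alpha^2)+\frac12\operatorname{tr}g(S)$ and mean squared error
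$$\sum_s\langle w,H_s\xi_s\rangle^2+\alpha^2\sum_sh_s^\top H_Nh_s.\tag{6}$$
Fix $s$, and put $p=\xi_s^\top H_s\xi_s<1$ and $z=\|H_s\xi_s\|^2$. By the Sherman–Morrison formula,
$$H_{s-1}-H_s=\frac{H_s\xi_s\xi_s^\top H_s}{1-p}.$$
Telescoping bounds the first sum in (6) by $\|w\|^2$.

The formula also gives $H_{s-1}\xi_s=H_s\xi_s/(1-p)$. Since $H_{s-1}^2\preceq H_{s-1}$, the number $z'=p(1-p)-z$ is nonnegative. Therefore
$$\operatorname{tr}g(S_s)-\operatorname{tr}g(S_{s-1})=-\ln(1-p)-\frac z{1-p}\ge\frac{p^2}2+z'\ge\frac{p-z}2.$$
On the other hand, $h_s^\top H_Nh_s\le h_s^\top H_sh_s\le\xi_s^\top(I-H_s)H_s\xi_s=p-z$. The second sum in (6) is thus at most $2\operatorname{tr}g(S)$, which proves (a).

(b) Use (a) with $\theta=\kappa\alpha$. By (5), the total cost is $\lesssim\kappa n'R^2+\Xi^2/\kappa$. Take $\kappa=\Xi/(R\sqrt{n'})$.

(c) Work in an eigenbasis of $S$, with eigenvalues $\sigma_i$. Let $\kappa=\Xi/R$ and $\theta=\kappa\alpha$. The code outputs $\langle\omega,\xi_s\rangle$. Set $\omega_i=0$ if $\sigma_i<\theta$. Otherwise give $\omega_i$ the prior $\mathcal N(0,\sigma_i/\kappa^2)$ and the posterior $\mathcal N(w_i,\alpha^2/\sigma_i)$. The cost is at most
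$$\sum_{\sigma_i<\theta}\kappa w_i^2\frac{\sigma_i}\theta+\sum_{\sigma_i\ge\theta}\Big[\kappa w_i^2\frac\theta{\sigma_i}+\frac\theta\kappa\Big(1+\ln\frac{\sigma_i}\theta\Big)\Big].$$
Its sum over all levels is $\lesssim\kappa R^2+\Xi^2/\kappa=2R\,\Xi$. ∎

### 4.3 Codes for the offsets from task relations

At low levels we encode a $T\times T$ matrix that dominates $(V^\top V)^{1/2}$.

**Lemma 3.** *The following bounds hold for all $\|V\|_*\le\tau$ simultaneously.*

*(a) If $\zeta T^{-3/2}<\alpha\le\zeta$, there is a code with $\operatorname{cost}_\alpha(f^V)\lesssim T\zeta^{2/3}\alpha^{1/3}$.*

*(b) Any $n'$ levels not exceeding $\zeta T^{-3/2}$ admit codes of total cost $\lesssim\rho\sqrt{Nn'}$. If $(t_s,x_s)$ is deterministic, $\sqrt{n'}$ can be omitted.*

*Proof.* Fix an integer $1\le h\le T$, and put $\epsilon=\sqrt{\tau/h}$. Let $\mathcal E$ be a maximal subset of $\{F\in\mathbb R^{T\times h}:\|F\|_F^2\le\tau\}$ whose points are more than $\epsilon$ apart in operator norm.

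We count $\mathcal E$ by the Gaussian shift argument for the dual Sudakov inequality [Ledoux and Talagrand, 1991]. A standard Gaussian $T\times h$ matrix $G$ has $\mathbb E\|G\|\le2\sqrt T$. With $\sigma=\epsilon/(8\sqrt T)$, we get $\mathbb P(\|\sigma G\|\le\epsilon/2)\ge\frac12$. By symmetry of the ball, every $F\in\mathcal E$ satisfies
$$\mathbb P(\|\sigma G-F\|\le\epsilon/2)\ge\tfrac12e^{-\tau/(2\sigma^2)}=\tfrac12e^{-32hT}.$$
These events are disjoint, so $\ln|\mathcal E|\le33hT$.

Let $\Lambda_V=(V^\top V)^{1/2}$. Keeping its $h$ largest eigenvalues gives $\Lambda_V\preceq FF^\top+\epsilon^2I$ with $\|F\|_F^2\le\tau$. Choose $F'\in\mathcal E$ with $\|F-F'\|\le\epsilon$. Then
$$\Lambda_V\preceq\Lambda:=2F'F'^\top+3\epsilon^2I,\qquad\operatorname{tr}\Lambda\le5\tau T/h.$$
Let $\mathbf e_t$ be the standard basis of $\mathbb R^T$. We have $f^V_s=\langle w,\xi_s\rangle$ for the matrices $w=V\Lambda^{-1/2}$ and $\xi_s=x_s\mathbf e_{t_s}^\top\Lambda^{1/2}$, and
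$$\|w\|_F^2=\operatorname{tr}\big(\Lambda_V^{1/2}\Lambda^{-1}\Lambda_V^{1/2}\,\Lambda_V\big)\le\tau,\qquad\sum_s\|\xi_s\|_F^2\le m\operatorname{tr}\Lambda\le\frac{5\tau N}h.$$

For (a), select $F'$ uniformly and output $\langle\omega,\xi_s\rangle$. Use the prior $\mathcal N(0,pI)$ and the posterior $\mathcal N(w,pI)$, where $p=\alpha\sqrt{h/N}$. Since $\tau\sqrt N=T\zeta$, the cost is $\lesssim\alpha hT+T\zeta/\sqrt h$. Take $h=\lceil(\zeta/\alpha)^{2/3}\rceil\le T$.

For (b), take $h=T$, select $F'$ uniformly, and apply Lemma 2 with $R^2=\tau$ and $\Xi^2=5\tau m$. Here $R\,\Xi=\sqrt5\,\rho\sqrt N$. The selections cost at most $66T^2\cdot\zeta T^{-3/2}=66\rho\sqrt N$ in total. ∎

### 4.4 Codes for the offsets from sketched features

To benefit from a small second moment, we must use the shared feature matrix $D=(VV^\top)^{1/2}$. We encode random sketches of $D$, and let each task use a sketch just large enough for the current level. The spectral approximation (8) below is a standard device in the analysis of random features [Avron *et al.*, 2017].

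We need the following consequence of the covariance bound in [Koltchinskii and Lounici, 2017]. Let $\hat\Sigma$ be the sample second moment of $d'$ independent $\mathcal N(0,\Sigma)$ vectors, where $\|\Sigma\|\le1$. If $u\ge1$ and $d'\ge C(\operatorname{tr}\Sigma+u)$, then
$$\mathbb P\big(\|\hat\Sigma-\Sigma\|>\tfrac12\big)\le e^{-u}.\tag{7}$$

**Lemma 4.** *Fix $\kappa>0$ and $n'$ levels not exceeding $\bar\alpha$, where $1\le n'\le2L$. There are codes whose total cost for $f^V$, on every path and for every $\|V\|_*\le\tau$, is*
$$\lesssim\kappa\tau\min\{n',\ln(em)\}+\frac\tau\kappa\Big(\Big\|\sum_sx_sx_s^\top\Big\|+mL^3\Big)+\bar\alpha.$$

*Proof.* **The code.** Fix a level $\alpha$, and put $\theta=\kappa\alpha$ and $\eta=\theta/L$. Let $C_1$ be a large universal constant. For $i=*$ and for integers $1\le i\le2\log_2m$, the latent variable contains a matrix $G_i$ with $d_i$ independent $\mathcal N(0,\nu_iI)$ columns, where
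$$d_*=\lceil C_1L\rceil,\quad\nu_*=\eta/m,\qquad d_i=\lceil C_12^iL\rceil,\quad\nu_i=2^i\theta/m.$$
Each task independently draws an index $i\ge0$ with probability $\frac34\,4^{-i}$, and then the latent variable of a subcode on $I_t$:

- For $i=0$, the subcode is zero.
- For $2\le2^i\le m^2$, it is the code of Lemma 2(a) for the features $G_i^\top x_s/\sqrt{d_i}$.
- For $2^i>m^2$, it outputs the successive coordinates of an $\mathcal N(0,4^i\alpha^2I_m)$ vector.

The task is *open* in round $s\in I_t$ if
$$\frac1{d_*}\sum_{s'\in I_t,\ s'\le s}\|G_*^\top x_{s'}\|^2>4\theta\max\{2^{-i},1/L\}.$$
The code outputs the value of the subcode when the task is open, and zero otherwise. This output is predictable.

**The posterior for the sketches.** Fix a path and $V$. The singular value decomposition gives $v_t=D^{1/2}q_t$ with $\sum_t\|q_t\|^2=\operatorname{tr}D\le\tau$. Put
$$E_t=\sum_{s\in I_t}x_s^\top Dx_s,\qquad\text{so that}\qquad\sum_tE_t\le\tau\Big\|\sum_sx_sx_s^\top\Big\|.$$
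If $E_t>0$, round it up to a number $\bar E_t\le2E_t$ in $\kappa\alpha_02^{\mathbb Z}$, and define
$$K_t=\big(x_s^\top(D+\bar E_tI/m)x_{s'}\big)_{s,s'\in I_t}.$$
This matrix does not depend on the level, and $\operatorname{tr}K_t\le2\bar E_t$.

Draw the columns of each $G_i$ independently from $\mathcal N(0,D+\nu_iI)$. A column has divergence at most $\tau/(2\nu_i)$ from its prior. The total divergence is therefore $\lesssim L^2m\tau/\theta$.

Consider the following two conditions. First, for every $s$, the number $\|G_*^\top x_s\|^2/d_*$ is within a factor two of $x_s^\top(D+\nu_*I)x_s$. Second, whenever $\bar E_t=2^i\theta$ with $2\le2^i\le m^2$, the Gram matrix $K'_t$ of $(G_i^\top x_s/\sqrt{d_i})_{s\in I_t}$ satisfies
$$\tfrac12(K_t+\eta I)\preceq K'_t+\eta I\preceq2(K_t+\eta I).\tag{8}$$
For the first condition, apply (7) in dimension one. For the second, apply it to $\Sigma=(K_t+\eta I)^{-1/2}K_t(K_t+\eta I)^{-1/2}$, whose trace is at most $2^{i+1}L$. With $u=2L$, a union bound shows that both hold with probability at least $1-2Ne^{-2L}\ge\frac12$.

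Condition the sketches on this event. Conditioning on an event of probability at least $\frac12$ turns a divergence $K$ into at most $2K+2$. Indeed, the weighted average of the divergences conditional on the event and on its complement is at most $K+\ln2$. Over all levels, the sketches thus cost
$$\lesssim L^3m\tau/\kappa+\bar\alpha.\tag{9}$$
Given the sketches, we choose posteriors for the tasks independently. By the chain rule their costs add. Fix $t$, and let $f$ be the restriction of $f^V$ to $I_t$. Note that $f_s^2\le\|q_t\|^2x_s^\top Dx_s$.

**Levels with $\theta\ge E_t$.** Condition the prior of the task on $2^{-i}\ge E_t/\theta$. The excluded event has probability at most $\min\{\frac14,(E_t/\theta)^2\}$, so the divergence is at most $2(E_t/\theta)^2$. The sum in the opening rule, divided by $d_*$, is at most $2(E_t+\eta)$, so the task never opens. The cost is at most
$$\frac{E_t}\theta\Big(\frac{2E_t}\kappa+\kappa\|q_t\|^2\Big).$$
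Its sum over these levels is $\lesssim E_t/\kappa+\kappa\|q_t\|^2$.

**Levels with $\theta<E_t$.** Select the index $i\ge1$ with $\bar E_t=2^i\theta$. Different levels give different indices. The selection costs $\lesssim\alpha i=i2^{-i}\bar E_t/\kappa$.

The rounds before opening satisfy $\sum x_s^\top Dx_s\le8\theta(2^{-i}+1/L)$. They therefore cost at most $8\kappa\|q_t\|^2(2^{-i}+1/L)$. Since $n'\le2L$, these two contributions again sum to $\lesssim E_t/\kappa+\kappa\|q_t\|^2$. It remains to bound the cost of the subcode for all of $f$.

Suppose first that $2^i>m^2$. Use the posterior $\mathcal N(f,\alpha^2I_m)$. Since $\|f\|^2\le2^i\theta\|q_t\|^2$, the cost is at most
$$2^{-i}\kappa\|q_t\|^2+\alpha m(1+i)\le2^{-i}\kappa\|q_t\|^2+(1+i)2^{-i/2}\bar E_t/\kappa.$$
The sum over $i$ is once more $\lesssim E_t/\kappa+\kappa\|q_t\|^2$.

Suppose now that $2^i\le m^2$. This happens at no more than $\min\{n',2\log_2m\}$ levels. Let $X$ have the sketched features as columns, so that $K'_t=X^\top X$. By (8),
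$$ff^\top\preceq\|q_t\|^2K_t\preceq2\|q_t\|^2(K'_t+\eta I).$$
Hence $w=X(K'_t+\eta I)^{-1}f$ satisfies
$$\|w\|^2+\eta^{-1}\|f-X^\top w\|^2=f^\top(K'_t+\eta I)^{-1}f\le2\|q_t\|^2.$$
By Lemma 2(a), the subcode costs $\lesssim\kappa\|q_t\|^2+\alpha\operatorname{tr}g(K'_t/\theta)$.

By (8), each eigenvalue of $K'_t$ is at most $2\eta$ or at most four times the corresponding eigenvalue of $K_t$. At most $d_i$ of them are nonzero. Consequently
$$\alpha\operatorname{tr}g(K'_t/\theta)\le\frac\theta\kappa\Big(\operatorname{tr}g(4K_t/\theta)+\frac{2d_i}{L^2}\Big)\lesssim\frac1\kappa\Big(\theta\operatorname{tr}g(4K_t/\theta)+\frac{\bar E_t}L\Big).$$
By (5) and $n'\le2L$, the sum of this expression over the levels is $\lesssim E_t/\kappa$.

Altogether task $t$ costs $\lesssim\kappa\|q_t\|^2\min\{n',\ln(em)\}+E_t/\kappa$. Sum over $t$ and add (9). ∎

### 4.5 The upper bounds

*Proof of Theorem 1.* **Symmetrization.** We use the tangent sequence argument of [Rakhlin *et al.*, 2015a]. Put $\tilde l_s(W,z)=l_s(W,z)-l(y,0)$. Then $N\mathcal G=\Phi+\Phi_0$, where
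$$\Phi=\sup_W\sum_s\Big(\int\tilde l_s(W,z)\,d\mu_s-\tilde l_s(W,z_s)\Big)$$
and $\Phi_0$ is a sum of $N$ martingale differences bounded by one.

Realize the scheme as follows. In round $s$, draw $z_s^+$ and $z_s^-$ independently from $\mu_s$, draw a uniform sign $\varepsilon_s$, and give $z_s=z_s^{\varepsilon_s}$ to the scheme. Let $\mathcal H$ be generated by $(t_s,\mu_s,z_s)_{s\le N}$. Given $\mathcal H$, the discarded example of round $s$ has law $\mu_s$. Jensen's inequality gives
$$\Phi\le\mathbb E[\Phi_++\Phi_-\mid\mathcal H],\qquad\Phi_\pm=\sup_W\sum_s\mp\varepsilon_s\tilde l_s(W,z_s^\pm).$$
Let $\mathcal F_{s-1}$ contain everything generated before $\varepsilon_s$. Each $\Phi_\pm$ then has the form treated in Lemma 1, with $\phi_s(0)=0$ and $f_s=\langle w_0+v_{t_s},x_s^\pm\rangle$.

Put $b=\min\{1,\bar\rho\}$. Since $\|f\|^2\le m\sum_t\|w_0+v_t\|^2\le N\bar\rho^2$, we have $\sum_s\phi_s(f_s)^2\le Nb^2$ and $\Phi_\pm\le Nb$.

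**The sample second moment.** Let $\Omega$ be the event that $\|\sum_sx_s^\pm x_s^{\pm\top}\|\le7\lambda N$ for both signs. It always holds if $\lambda=1$. Otherwise fix a sign, and let
$$Z=\sum_s\Big(x_s^\pm x_s^{\pm\top}-(e-1)\int xx^\top d\mu_s\Big).$$
We have $e^{xx^\top}\preceq I+(e-1)xx^\top$. Lieb's concavity theorem, in the form $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\ln\mathbb Ee^X}$ for fixed symmetric $H$ and random symmetric $X$ [Tropp, 2012], can be applied round by round. It gives $\mathbb E\operatorname{tr}e^Z\le d$.

As in [Minsker, 2017], subtract the affine part to get $\mathbb E\operatorname{tr}(e^Z-I-Z)\le-\mathbb E\operatorname{tr}Z\le N$. Since $e^u-1-u\ge\max\{0,e^u/2-1\}$, it follows that $\mathbb Ee^{\lambda_{\max}(Z)}\le4N$. By (4), $\lambda N\ge L$, and so
$$\mathbb P(\Omega^c)\le8Ne^{-5\lambda N}\le e^{-\lambda N}/(6N).\tag{10}$$

**The levels.** Put $\Gamma=N\Delta$. Then $\Gamma\ge\bar\rho\sqrt N$ and $\Gamma\ge T\zeta/\sqrt k$. For a parameter $u\ge0$, set
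$$\alpha_n=\frac{Nb^2}{\Gamma+b\sqrt{Nu}},$$
where $n\ge0$ is the least integer such that $\alpha_0=2^{-n}\alpha_n\le\Gamma/N$. We have $\alpha_n\le\min\{\Gamma,\zeta\sqrt k/\rho^2\}$. If $n\ge1$, then also
$$\alpha_0>\frac{\bar\rho}{2\sqrt N},\qquad2^{n-1}\le\frac{N^2b^2}{\Gamma^2}\le\min\Big\{\frac N{\max\{1,\bar\rho^2\}},\frac{km}{\rho^2}\Big\}.\tag{11}$$
In particular $n+1\le2L$, and only $O(J_0)$ levels are at most $\bar\rho\lambda\sqrt N$.

**The costs.** We show that on $\Omega$ the total cost is $\lesssim\Gamma$ for every $W$. It suffices to encode $w_0$ and $V$ separately.

For $w_0$, use Lemma 2(b) at the levels up to $\bar\rho\lambda\sqrt N$, at cost $\lesssim\bar\rho\sqrt{NJ_0}$. At higher levels use the zero code, at cost at most $\sum_\alpha7\lambda N\bar\rho^2/\alpha\lesssim\bar\rho\sqrt N$.

For $V$, use at each level the first applicable rule.

1. If $\alpha\le\zeta T^{-3/2}$, use Lemma 3(b). Since $\lambda T\ge1$, these levels are at most $\bar\rho\lambda\sqrt N$. They cost $\lesssim\rho\sqrt{NJ_0}$.
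2. If $\alpha\le\zeta k^{-3/2}$, use Lemma 3(a). The costs form a geometric series with sum $\lesssim T\zeta/\sqrt k$.
3. If $\alpha>\zeta\sqrt k$, use the zero code. Since $\|f^V\|^2\le m\tau^2=T\zeta^2$, the total is $\lesssim T\zeta/\sqrt k$.
4. Otherwise use Lemma 4 with $\kappa=\sqrt{\lambda N/J_1}$.

The levels in rule 4 satisfy $\zeta k^{-3/2}<\alpha\le\zeta\sqrt k\min\{1,\rho^{-2}\}$. There are none if $k=1$ or $k=\rho$. In the remaining case $k=1/\lambda>1$, and (4) gives $mL^3\le\lambda N$. Their number $n'$ is at most $1+\log_2\min\{k^2,k^2/\rho^2\}$, and it is $O(\ln(e+km/\rho^2))$ by (11). Since
$$J_1=\ln\big(e+\min\{k,\ m,\ k^2/\rho^2,\ km/\rho^2\}\big),$$
we get $\min\{n',\ln(em)\}\lesssim J_1$. Rule 4 therefore costs
$$\lesssim\tau\sqrt{\lambda NJ_1}+\alpha_n=N\rho\sqrt{J_1/(km)}+\alpha_n\lesssim\Gamma.$$

**Conclusion.** Lemma 1 gives
$$\Phi_\pm\le C(\Gamma+\sqrt{Nu})+Y_\pm+Nb\,\mathbf 1_{\Omega^c}.$$
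Put $\bar Y=\mathbb E[Y_++Y_-\mid\mathcal H]$. The Jensen and Cauchy–Schwarz inequalities give $\mathbb Ee^{\bar Y/(6\alpha_n)}\le2$, and
$$\Phi\le C(\Gamma+\sqrt{Nu})+\bar Y+2Nb\,\mathbb P(\Omega^c\mid\mathcal H).$$
For the expectation, take $u=0$ and use (10), $\alpha_n\le\Gamma$, $b\le\Gamma$ and $\mathbb E\Phi_0=0$.

For the tail bound, take $u=\ln(6/\delta)$. Each of the inequalities
$$\bar Y\le6\alpha_nu\le6\sqrt{Nu},\qquad\mathbb P(\Omega^c\mid\mathcal H)\le1/N,\qquad\Phi_0\le\sqrt{2Nu}$$
fails with probability at most $\delta/3$. This follows from Markov's inequality, (10) and Azuma's inequality.

If the scheme is non-adaptive, the signs are independent of all the pairs $z_s^\pm$. Apply Lemma 1 conditionally on these pairs, and use Lemma 2(c) for $w_0$ and in rule 1. These were the only uses of $J_0$, so the proof goes through with $J_0$ replaced by $1$. ∎

*Proof of Corollary 1.* The scheme is $\lambda'$-spread for $\lambda'=\min\{1,\max\{\lambda,L_\delta^3/T\}\}$, and $\lambda'$ and $\delta$ meet the conditions of Theorem 1. For this parameter,
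$$J_1/k\le\lambda'\ln(e+\min\{m,1/\lambda'\})\le\lambda\ln(e+\min\{m,1/\lambda\})+CL_\delta^4/T,$$
and $J_0\lesssim L_\delta$. Substitute these bounds in Theorem 1. ∎

### 4.6 The lower bound

Let the labels be independent uniform signs, each independent of its input, and let
$$l(y,a)=\tfrac12\big(1-y\psi(a)\big),\qquad\psi(a)=\min\{|a|,1\}.$$
Every predictor has risk $\frac12$, so every empirical risk minimizer attains $\mathcal G$. The gap of $W$ equals $1/(2N)$ times its *gain* $\sum_sy_s\psi(\langle w_0+v_{t_s},x_s\rangle)$.

Adaptivity lets a single vector fit the labels of several stages in turn.

**Lemma 5.** *Let $n$ be an integer, $1\le K\le M\le n$ and $0<R^2\le K$. Put $q=\max\{1,\lfloor\log_4(M/K)\rfloor\}$. There is a rule for drawing $n$ inputs from the unit ball of a space of dimension at most $4M$, with every conditional second moment at most $I/K$, and a path-dependent vector $w$ of norm $R$ in that space, such that*
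$$\mathbb E\sum_{s=1}^ny_s\psi(\langle w,x_s\rangle)\ge R\sqrt{qn}/6.$$

*Proof.* Use $q$ stages of $n'=\lfloor n/q\rfloor$ rounds, and set the remaining inputs to zero. Let $K_j=2^{q-j}\lceil K\rceil$. Then $2K_1\le4M$ and $K_1\le n'$. The second inequality is clear for $q=1$, and otherwise follows from $qK_1\le4^qK\le n$.

Stage $j$ starts with orthonormal vectors $u_1,\dots,u_{2K_j}$. Its inputs are drawn uniformly from the $K_j$ vectors $(u_{2i-1}+u_{2i})/\sqrt2$. Let $S_i$ be the sum of the labels observed at the $i$th of them. Put $\eta_i=1$ if $S_i>0$ and $\eta_i=-1$ otherwise. The stage passes on the orthonormal vectors
$$u'_i=(u_{2i-1}+\eta_iu_{2i})/\sqrt2.$$
Let $w$ be $R/\sqrt{K_q}$ times the sum of the vectors passed on by the last stage.

By backward induction, $w=RK_j^{-1/2}\sum_i\pm u'_i$ for the vectors passed on by any stage $j$. At the $i$th input of that stage we therefore have
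$$|\langle w,x\rangle|=RK_j^{-1/2}\mathbf 1\{S_i>0\}\le1.$$
With $v=n'/K_j\ge1$, we have $\mathbb ES_i^2=v$ and $\mathbb ES_i^4\le4v^2$. Hölder's inequality and symmetry give $\mathbb E\max\{S_i,0\}\ge\sqrt v/4$. Each stage thus has expected gain at least $R\sqrt{n'}/4$. Sum over the stages and use $n'\ge n/(2q)$. ∎

*Proof of Theorem 2.* It suffices to give one scheme for each term of $\Delta$. Note that $q\gtrsim\ln(e+M/K)$ in Lemma 5.

For the second term, observe that any vector of norm at most $\bar\rho$ can serve as the common predictor of all tasks, by splitting it between $w_0$ and a rank-one $V$. Apply Lemma 5 with $n=M=N$, $R=\min\{\bar\rho,\sqrt N\}$ and $K=\max\{R^2,1/\lambda\}$. This scheme is $\lambda$-spread, and its expected gain is $\gtrsim\min\{N,\bar\rho\sqrt{NJ_0}\}$.

For the first term, put
$$d'=\lceil8k\rceil\le9k,\qquad M=\min\{k,m\},\qquad R=\min\Big\{\frac\rho{3\sqrt k},\sqrt m\Big\},\qquad K=\max\{1,R^2\}.$$
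Since $\rho\le k$, we have $K\le M$. Run Lemma 5 with $n=m$ independently for each task, embedding each run in $\mathbb R^{d'}$ by an independent uniformly random rotation. Let $v_t$ be the resulting vector and let $w_0=0$. Then $\|V\|_*\le\sqrt{d'}\,R\sqrt T\le\tau$, and the expected gain is at least
$$TR\sqrt{qm}/6\gtrsim N\min\big\{1,\rho\sqrt{J_1/(km)}\big\}.\tag{12}$$
This finishes the proof if $\lambda=1$.

For $\lambda<1$, we modify the scheme to make it $\lambda$-spread. Let $\Sigma_t$ be the sum of the conditional second moments in task $t$. These matrices are independent, with $0\preceq\Sigma_t\preceq mI$ and $\mathbb E\Sigma_t\preceq mI/d'$. For such matrices, the matrix Chernoff inequality [Tropp, 2012] states that $\mathbb P(\|\sum_t\Sigma_t\|\ge z)\le d'(eN/(d'z))^{z/m}$ for $z\ge N/d'$. Since $d'\lambda\ge8$ and $\lambda T\ge1$,
$$\mathbb P\Big(\Big\|\sum_t\Sigma_t\Big\|>\lambda N\Big)\le d'\Big(\frac e{d'\lambda}\Big)^{\lambda T}\le8Te^{-\lambda T}.$$
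Switch permanently to zero inputs as soon as the next distribution would violate the second moment constraint. The new scheme is $\lambda$-spread and agrees with the old one outside this event. On the event, its gap is nonnegative, because $W=0$ has gain zero, while the old gain is at most $NR$.

The expected gain therefore drops by at most $8NRTe^{-\lambda T}$. Condition (4) with $\lambda<1$ forces $T>\ln^3(eT)$, hence $T\ge8$ and $L\ge3$. Thus $e^{\lambda T}\ge(eN)^9$, and the drop is less than half of the left side of (12). ∎

## 5 Conclusion

We have extended the generalization bound for multi-task model and feature joint learning to adaptive sampling, with equal sample sizes, bounded inputs and bounded Lipschitz losses. The bound on the expected gap is optimal up to a constant in the worst case over dimensions, both with no second moment assumption and when $\lambda T\ge\ln^3(emT)$. For smaller $\lambda$, Corollary 1 gives an upper bound, but we have not determined the best power of the logarithm in its remainder.

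## References

[Argyriou *et al.*, 2008] A. Argyriou, T. Evgeniou, and M. Pontil. Convex multi-task feature learning. *Machine Learning*, 73(3), 2008.

[Audibert and Bousquet, 2007] J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 8, 2007.

[Avron *et al.*, 2017] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh. Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees. In *ICML*, 2017.

[Azoury and Warmuth, 2001] K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43, 2001.

[Block *et al.*, 2021] A. Block, Y. Dagan, and A. Rakhlin. Majorizing measures, sequential complexities, and online learning. In *COLT*, 2021.

[Hazan *et al.*, 2012] E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *COLT*, 2012.

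[Kakade *et al.*, 2012] S. Kakade, S. Shalev-Shwartz, and A. Tewari. Regularization techniques for learning with matrices. *JMLR*, 13, 2012.

[Koltchinskii and Lounici, 2017] V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 23(1), 2017.

[Ledent *et al.*, 2021] A. Ledent, R. Alves, Y. Lei, and M. Kloft. Fine-grained generalization analysis of inductive matrix completion. In *NeurIPS*, 2021.

[Ledoux and Talagrand, 1991] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[Li *et al.*, 2015] Y. Li, X. Tian, T. Liu, and D. Tao. Multi-task model and feature joint learning. In *IJCAI*, 2015.

[Li *et al.*, 2018] Y. Li, X. Tian, T. Liu, and D. Tao. On better exploring and exploiting task relationships in multi-task learning: Joint model and feature learning. *IEEE TNNLS*, 29(5), 2018.

[Maurer and Pontil, 2013] A. Maurer and M. Pontil. Excess risk bounds for multitask learning with trace norm regularization. In *COLT*, 2013.

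[Minsker, 2017] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics & Probability Letters*, 127, 2017.

[Rakhlin *et al.*, 2015a] A. Rakhlin, K. Sridharan, and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 161, 2015.

[Rakhlin *et al.*, 2015b] A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. *JMLR*, 16, 2015.

[Shamir and Shalev-Shwartz, 2014] O. Shamir and S. Shalev-Shwartz. Matrix completion with the trace norm: Learning, bounding, and transducing. *JMLR*, 15, 2014.

[Talagrand, 2014] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[Tropp, 2012] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.
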